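# A SQUARE-ROOT LAW FOR THE CONJUGATE DESCENT METHOD IN THE PRESENCE OF RANDOM ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the errors in the directions of the conjugate descent method may be if it is to keep the speed of the conjugate gradient method. The objective is a strictly convex quadratic, or a convex function with Lipschitz Hessian started near a nondegenerate minimizer. The line search tolerances have a small sum. For zero-mean errors of relative sizes $\gamma_k$ we prove that, with high probability, the gradient norms are exactly those of an error-free conjugate gradient run on another quadratic. Up to logarithmic factors, the eigenvalues of this quadratic lie within relative distance $(\sum\gamma_k^2)^{1/2}$ of those of the Hessian at the minimizer, provided that this distance is below an absolute constant. The square root cannot be improved. For quadratics of condition number $\kappa$ and a fixed accuracy, the largest constant error level that is always tolerated is $\kappa^{-1/4}$, up to logarithmic factors.

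*2020 Mathematics Subject Classification.* 90C30, 65F10, 60G42.

*Key words and phrases.* Conjugate descent method, random errors, backward error, convergence rate.

## 1. Introduction

We consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

and conjugate gradient (CG) methods of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}+w_k,\qquad d_0=0. \tag{1.2}$$

Here $g_k=\nabla f(x_k)$, and $w_k$ is an error. The conjugate descent (CD) formula [6] and the Dai–Yuan (DY) formula [5] are

$$\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^\top d_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^\top(g_k-g_{k-1})}.$$

Write $\Delta_k=f(x_k)-\min f$. Suppose that $f$ is a strictly convex quadratic with Hessian eigenvalues $\lambda_i$ and condition number $\kappa$, that the line searches are exact, and that $w_k=0$. Then both formulae give the classical CG method, and

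$$\Delta_k\le\max_iP(\lambda_i)^2\,\Delta_1 \tag{1.3}$$

for every polynomial $P$ of degree less than $k$ with $P(0)=1$. This inequality explains the speed of the method. It gives $O(\sqrt\kappa)$ iterations per digit, and fewer when the eigenvalues are clustered.

Li and Wang [10] and Sun [14] studied errors with

$$\|w_k\|\le\gamma_k(c_1+c_2\|g_k\|),\qquad\gamma_k=O(1/k), \tag{1.4}$$

a model of the kind used for gradient methods in [1]. Sun multiplied $\beta_k^{\rm CD}$ by a constant below $1/\sqrt3$, obtained $\liminf\|g_k\|=0$, and tested the method with random errors. He asked how much larger the errors may be. A conclusion of this type does not distinguish CG from steepest descent. We therefore ask which errors preserve (1.3).

In this paper we answer this question for the undamped CD and DY methods with zero-mean errors satisfying $\|w_k\|\le\gamma_k\|g_k\|$. We assume that the line search tolerances have a small sum, and that $f$ is quadratic or $x_1$ is near a nondegenerate minimizer. Some restriction on the line search is needed, since CD can fail under a fixed strong Wolfe tolerance [4]. The results are as follows.

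- With high probability, the perturbed run has exactly the gradient norms of an error-free CG run. Each eigenvalue is replaced by a cluster of relative radius $(\sum\gamma_k^2)^{1/2}$, up to logarithmic factors, as long as this radius is small. Hence (1.3) holds on these clusters, up to a factor 2 (Theorem 2.1).
- The $\sqrt\kappa$ rate holds for all $k$ when $\gamma_k=\gamma k^{-p}$, with $p>1/2$ and $\gamma$ small. For $\gamma_k=\gamma$ it holds for $\gamma^{-2}$ iterations, up to logarithmic factors (Corollary 2.1).
- The radius, the exponent $1/2$ and the number of iterations are sharp, apart from the logarithms (Theorems 3.1 and 3.2).

The closest earlier result is Greenbaum's theorem [9], which identifies slightly perturbed Lanczos and CG recurrences with exact ones for a larger matrix. Paige [13] obtained an augmented form of stability. Chen [2] recently proved a theorem of Greenbaum's type by a dilation into stacked copies of $R^n$, and our chain of copies of the Hessian is of that kind. These works treat worst-case errors in linear problems and measure the movement of the eigenvalues against the largest one. Worst-case direction errors also arise in inexact preconditioning [7, 12]. Here the errors are random, $f$ need not be quadratic, and each eigenvalue moves by a small fraction of itself.

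The identity in Lemma 2.2 was suggested by the refactorization method of Moser and Veselov [11]. Martingale arguments that replace a sum of errors by a root sum of squares are familiar in rounding error analysis [3]. The difficulty for CG is that its coefficients depend on all earlier errors in a singular way. Our threshold concerns CD and DY only: a suitably tuned accelerated gradient method tolerates unbiased relative noise of constant size [16].

Section 2 describes the method and proves the main theorem. Section 3 contains the lower bounds, and Section 4 concludes.

## 2. Conjugate descent method with random errors

Let $\mathcal F_k$ be the $\sigma$-algebra generated by everything computed before $w_k$ is drawn. Let $\gamma_k,b_k,\sigma_k\ge0$ be deterministic. The errors satisfy:

(A) $\|w_k\|\le\gamma_k\|g_k\|$.

(B) $\|\mathbb E(w_k\mid\mathcal F_k)\|\le b_k\|g_k\|$.

Independence is not assumed. Zero-mean errors correspond to $b_k=0$.

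**Search A.** Choose $\alpha_k>0$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k),\qquad|\nabla f(x_k+\alpha_kd_k)^\top d_k|\le\sigma_k|g_k^\top d_k|. \tag{2.1}$$

**Algorithm 2.1.** Choose $x_1\in R^n$ and put $k:=1$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Form $d_k$ by (1.2). For $k\ge2$ use $\beta_k=\tau_k\beta_k^{\rm CD}$, where $\tau_k$ is $\mathcal F_k$-measurable and $|\tau_k-1|\le2\sigma_{k-1}$.

*Step 3.* Find $\alpha_k$ by Search A, put $x_{k+1}=x_k+\alpha_kd_k$ and $k:=k+1$, and go to Step 1.

**Remark 2.1.** CD has $\tau_k=1$. DY has $\tau_k=(1-g_k^\top d_{k-1}/g_{k-1}^\top d_{k-1})^{-1}$, which is admissible when $\sigma_{k-1}\le1/2$. Every strong Wolfe step with curvature parameter $\sigma_k$ satisfies (2.1), and $\sigma_k=0$ is exact line search.

We make two assumptions on $f$.

(H1) $f$ is convex and $C^2$ and has a minimizer $x^*$. The matrix $A=\nabla^2f(x^*)$ has eigenvalues $0<\mu=\lambda_1\le\dots\le\lambda_n=L$.

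(H2) $\|\nabla^2f(x)-A\|\le M\|x-x^*\|$ whenever $f(x)\le f(x_1)$.

Put $\kappa=L/\mu$ and $\nu=M\mu^{-3/2}\sqrt{\Delta_1}$. For a quadratic we take $M=\nu=0$. Fix a horizon $K\le\infty$ and a failure probability $\varepsilon\in(0,1)$, and define

$$\delta=\nu+\sum_{k\le K}(b_k+\sigma_k)+\sum_{j\ge0}\delta_j,\qquad
\delta_j^2=\log\frac{2^{j+2}n\kappa}{\varepsilon}\sum_{\substack{2^j\le k<2^{j+1}\\k\le K}}\gamma_k^2. \tag{2.2}$$

Throughout this section $\delta\le c_0$, where $c_0$ is a sufficiently small absolute constant. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. Note that $\sum_{k\le K}\gamma_k^2\le\delta^2$. Indices do not exceed $K$, and iterations are considered only while the gradient is nonzero.

We write $\|x\|_A^2=x^\top Ax$ and use the notation

$$r_k=-g_k,\quad\rho_k=\|r_k\|^2,\quad v_k=\frac{d_k}{r_k^\top d_k},\quad s_k=r_{k+1}^\top v_k,\quad a_k=\frac1{\|v_k\|_A^2},\quad F_k=r_k^\top A^{-1}r_k,$$

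with $v_0=0$, $s_0=0$ and $\tau_1=1$. Thus $r_k^\top v_k=1$ and $|s_k|\le\sigma_k$.

**Lemma 2.1.** *Each $d_k$ is a descent direction. With $h_k=1+\tau_ks_{k-1}$,*

$$v_k=\frac{\bar v_k+z_k}{1+r_k^\top z_k},\qquad\bar v_k=\frac1{h_k}\Big(\tau_kv_{k-1}+\frac{r_k}{\rho_k}\Big),\qquad z_k=\frac{w_k}{h_k\rho_k}. \tag{2.3}$$

*Define $t_k$ by $x_{k+1}=x_k+t_kv_k$. Then $r_{k+1}=r_k-t_k(A+E_k)v_k$, where $\|E_k\|\le2M\sqrt{\Delta_k/\mu}$. Moreover,*

$$F_k=(2+O(\nu))\Delta_k,\quad t_k=(1+O(\nu+\sigma_k))a_k,\quad\Delta_k-\Delta_{k+1}=\big(\tfrac12+O(\nu+\sigma_k)\big)a_k. \tag{2.4}$$

*Proof.* By induction, $d_k=h_k\rho_k(\bar v_k+z_k)$ and $r_k^\top\bar v_k=1$. Since $h_k=1+O(\delta)$ and $r_k^\top z_k=O(\delta)$, we get $r_k^\top d_k>0$ and (2.3).

Let $f(x)\le f(x_k)$. Taylor's formula on the segment from $x^*$ to $x$ gives $\Delta_k\ge\mu t^2/2-Mt^3/6$ for $0\le t\le\|x-x^*\|$. This inequality fails at $t=2\sqrt{\Delta_k/\mu}$, because $\nu$ is small. Hence, on this convex level set,

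$$\|\nabla^2f(x)-A\|\le2M\sqrt{\Delta_k/\mu}\le2\nu\mu,\qquad(1-2\nu)A\preceq\nabla^2f(x)\preceq(1+2\nu)A.$$

Take for $E_k$ the mean of $\nabla^2f-A$ over $[x_k,x_{k+1}]$. Both $F_k$ and $2\Delta_k$ equal $(1+O(\nu))\|x_k-x^*\|_A^2$. Finally, the function $t\mapsto f(x_k+tv_k)$ has slope $-1$ at $0$, slope $-s_k$ at $t_k$, and second derivative $(1+O(\nu))/a_k$ in between. This proves (2.4). □

We now attach an operator to each state of the method. An error-free step will leave it unchanged, and an error will change its resolvent smoothly.

Let $\mathcal H$ be the Hilbert space of square-summable sequences $\phi=(\phi_1,\phi_2,\dots)$ with $\phi_m\in R^n$. Starting from $\psi^0=\phi$, define

$$\xi_i=r_i^\top\psi^{i-1}_1,\qquad\psi^i_m=\psi^{i-1}_m+\frac{r_ir_i^\top}{\rho_i}\big(\psi^{i-1}_{m+1}-\psi^{i-1}_m\big). \tag{2.5}$$

Step $i$ shifts the components along $r_i$ one place to the left and records the first of them. We call $\xi=(\xi_1,\dots,\xi_k)$ and $\psi=\psi^k$ the *coordinates of $\phi$ at level $k$*. The map $\phi\mapsto(\xi,\psi)$ is a bijection onto $R^k\times\mathcal H$, and

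$$\|\phi\|^2=\sum_{i\le k}\frac{\xi_i^2}{\rho_i}+\sum_{m\ge1}\|\psi_m\|^2.$$

Put $\tilde a_i=t_i^2/a_i$. For $v,r\in R^n$, let $\mathcal A_k(v,r)$ be the bounded self-adjoint operator on $\mathcal H$ with

$$\langle\phi,\mathcal A_k(v,r)\phi\rangle=\sum_{i<k}\frac{(\xi_i-\xi_{i+1})^2}{\tilde a_i}+\sum_{m\ge1}\|\psi_m-\partial\eta_m\,v\|_A^2. \tag{2.6}$$

Here $\eta_0=\xi_k$, $\eta_m=r^\top\psi_m$ for $m\ge1$, and $\partial\eta_m=\eta_m-\eta_{m-1}$.

For $\lambda>0$ put $R_\lambda=(A+\lambda I)^{-1}$ and

$$G=\lambda r^\top R_\lambda r,\quad H=v^\top AR_\lambda v,\quad T=r^\top AR_\lambda v,\quad D=(2T-1)^2+4GH.$$

On $\mathcal H\oplus R$ define

$$Z_k(v,r)=\lambda(\mathcal A_k(v,r)+\lambda)^{-1}\oplus D.$$

The dependence on $\lambda$ is suppressed. Replacing $A$ by $A/\lambda$ and $\tilde a_i$ by $\lambda\tilde a_i$ reduces any $\lambda$ to $1$. Let $\mathcal A^0=\mathrm{diag}(A,A,\dots)$ and $Z^0=\lambda(\mathcal A^0+\lambda)^{-1}\oplus1$.

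**Lemma 2.2.** *We have $Z_1(r_1/\rho_1,r_1)=Z^0$. If $\tilde a_k=1/\|v\|_A^2$ and $r_{k+1}=r-\tilde a_kAv\ne0$, then*

$$Z_{k+1}(v+r_{k+1}/\rho_{k+1},\,r_{k+1})=Z_k(v,r).$$

*Proof.* Take $\lambda=1$. For the first pair, (2.5) gives $\psi_m-\partial\eta_mv=\phi_m$. Also $T=1-G/\rho_1$ and $H=T/\rho_1$, so $D=1$.

For the second claim write $a=\tilde a_k$ and $\rho=\rho_{k+1}$, and use coordinates at level $k$. Put $\eta^+_{m-1}=r_{k+1}^\top\psi_m$ and $\psi_m^\perp=\psi_m-(\eta_m-\eta^+_{m-1})v$. Then $v^\top A\psi_m^\perp=0$, and

$$\psi_m-\partial\eta_mv=\psi_m^\perp+(\eta_{m-1}-\eta^+_{m-1})v,\qquad\psi_m-\partial\eta^+_mv=\psi_m^\perp+(\eta_m-\eta_m^+)v.$$

Therefore

$$\sum_{m\ge1}\|\psi_m-\partial\eta_mv\|_A^2=\frac{(\eta_0-\eta_0^+)^2}{a}+\sum_{m\ge1}\|\psi_m-\partial\eta_m^+v\|_A^2.$$

By (2.5), $\xi_{k+1}=\eta_0^+$, $r_{k+1}^\top\psi_m^{k+1}=\eta_m^+$, and

$$\psi_m^{k+1}-\partial\eta_m^+(v+r_{k+1}/\rho)=\psi_m-\partial\eta_m^+v.$$

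So the two forms (2.6) agree.

Replacing $r$ by $r_{k+1}$ changes $T,G$ into $T'=T-1+aH$ and $G'=G-a(2T-1)-a^2H$. Adding $r_{k+1}/\rho$ to $v$ then changes $T',H$ into $T''=T'+1-G'/\rho$ and $H''=H+(2T'+1)/\rho-G'/\rho^2$. Substitution gives

$$(2T-1)^2+4GH=(2T'+1)^2+4G'H=(2T''-1)^2+4G'H''.\qquad\Box$$

The next lemma is the main estimate. Its constants do not depend on $A$, $\lambda$, $k$ or the earlier iterates.

**Lemma 2.3.** *Let $r=r_k$ and $v\neq0$, and suppose that $|D-1|\le1/2$ at $(v,r)$. Put*

$$\Sigma^2=\max\Big\{\|v\|^2,\ \sum_{i\le k}\rho_i^{-1}\Big\}.$$

*For $u=(\theta,y,e)\in R\times R^n\times R^n$ put $|u|=|\theta|+\|r\|\|y\|+\Sigma\|e\|$. There is a linear map $u\mapsto\dot Z[u]$, with self-adjoint values and $\|\dot Z[u]\|\le C|u|$, such that for $|u|\le1/C$,*

$$\big\|Z_k((1+\theta)v+y,\,r+e)-Z_k(v,r)-\dot Z[u]\big\|\le C|u|^2.$$

*Proof.* **Normalization.** Take $\lambda=1$. We have $GH\le3/8$, $G\le\|r\|^2$, $H\le\Sigma^2$ and $\Sigma\|r\|\ge1$. Hence

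$$q_-:=\max\{\sqrt G,1/\Sigma\}\le q_+:=\min\{1/\sqrt H,\|r\|\}.$$

Let $q=q_-$ if $T\ge1/2$, and $q=q_+$ otherwise. Divide $r$, the $r_i$ and $e$ by $q$, multiply $v$ and $y$ by $q$, and divide the $\tilde a_i$ by $q^2$. This changes neither $Z_k$ nor $|u|$. We may thus assume that

$$G,H\le1,\qquad\|r\|,\Sigma\ge1,\qquad|T|\le2,$$

and that

$$T\ge\tfrac12\ \Rightarrow\ G=1\text{ or }\Sigma=1,\qquad\quad T<\tfrac12\ \Rightarrow\ H=1\text{ or }\|r\|=1. \tag{2.7}$$

**A formula for the resolvent.** Put

$$W(\xi)=\sum_{i\le k}\frac{\xi_i^2}{\rho_i}+\sum_{i<k}\frac{(\xi_i-\xi_{i+1})^2}{\tilde a_i},$$

and let $W(\xi,\xi')$ be its bilinear form. Let $\mathcal V$ consist of the triples $\zeta=(\xi,\eta,\pi)$, where $\xi\in R^k$ and $(\eta_m)_{m\ge1},(\pi_m)_{m\ge1}$ are square-summable real sequences. As before, $\eta_0=\xi_k$. The norm is given by

$$\|\zeta\|^2=W(\xi)+\sum_{m\ge0}\eta_m^2+\|\pi\|^2.$$

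Define a bounded self-adjoint operator $\mathcal K$ on $\mathcal V$ by

$$\langle\zeta,\mathcal K\zeta\rangle=W(\xi)+H\|\partial\eta\|^2+2\sum_{m\ge1}\pi_m(\eta_m-T\partial\eta_m)-G\|\pi\|^2.$$

Let $\mathcal B\zeta\in\mathcal H$ have coordinates $\xi$ and $\psi_m=R_1(\partial\eta_mAv+\pi_mr)$. Since $\|R_1Av\|^2\le H$ and $\|R_1r\|^2\le G$, we have $\|\mathcal B\|\le C$. Let $\mathcal R$ map the coordinates $(\xi,\psi)$ to $(0,(R_1\psi_m)_m)$. We claim that, for any pair $(v,r)$ for which $\mathcal K$ is invertible,

$$(\mathcal A_k(v,r)+1)^{-1}=\mathcal R+\mathcal B\mathcal K^{-1}\mathcal B^*. \tag{2.8}$$

Let $\phi$ have coordinates $(\xi^\phi,\varphi)$, and let $\mathcal K\zeta=\mathcal B^*\phi$. The vector $\Psi=\mathcal R\phi+\mathcal B\zeta$ has coordinates $\xi$ and $\psi_m=R_1(\varphi_m+\partial\eta_mAv+\pi_mr)$. Testing the equation with $(0,0,\pi')$ gives $\eta_m=r^\top\psi_m$. For $\chi_m=\psi_m-\partial\eta_mv$ we have

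$$\psi_m+A\chi_m=\varphi_m+\pi_mr,\qquad v^\top A\chi_m=v^\top AR_1\varphi_m+T\pi_m-H\partial\eta_m.$$

Testing with $(\xi',\eta',0)$ therefore gives

$$W(\xi,\xi')-\sum_{m\ge1}\partial\eta_m'\,v^\top A\chi_m+\sum_{m\ge1}\pi_m\eta_m'=\sum_{i\le k}\xi_i^\phi\xi_i'/\rho_i.$$

Let $\Psi'$ have coordinates $(\xi',\psi')$, and take $\eta'_m=r^\top\psi'_m$. The last two displays give $\langle(\mathcal A_k(v,r)+1)\Psi,\Psi'\rangle=\langle\phi,\Psi'\rangle$. This proves (2.8).

**The bound $\|\mathcal K^{-1}\|\le C$.** Let $\|\mathcal K\zeta\|\le1$. Call a quantity *controlled* if its norm is at most $C(1+\|\zeta\|^{1/2})$. Testing with $(\xi,\eta,-\pi)$ gives

$$W(\xi)+H\|\partial\eta\|^2+G\|\pi\|^2\le\|\zeta\|.$$

Testing with $(0,0,\pi')$ and with $(0,\eta',0)$ then shows that the sequences

$$(1-T)\eta_m+T\eta_{m-1},\qquad(1-T)\pi_m+T\pi_{m+1}\qquad(m\ge1) \tag{2.9}$$

are controlled. In particular, if $\partial\eta$ is controlled, then so is $(\eta_m)_{m\ge0}$.

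If $GH\ge1/16$, then $G,H\ge1/16$, so $\pi$ and $\eta$ are controlled. Otherwise $D\ge1/2$ forces $T\ge3/4$ or $T\le1/4$.

Let $T\ge3/4$, so that $|T|-|1-T|\ge1/2$. By (2.9) and the triangle inequality, $(\eta_m)_{m\ge0}$ is controlled, and $\pi$ is controlled once $\pi_1$ is. We use (2.7). If $G=1$, then $\pi$ is controlled directly. If $\Sigma=1$, test with $(\mathbf 1,0,0)$, where $\mathbf 1=(1,\dots,1)$. This vector has norm at most $\sqrt2$, and we obtain

$$|W(\xi,\mathbf 1)-H\partial\eta_1+T\pi_1|\le\sqrt2.$$

So $\pi_1$ is controlled.

Let $T\le1/4$, so that $|1-T|-|T|\ge1/2$. Now (2.9) controls $\pi$, and it controls $\eta$ once $\eta_0$ is controlled. If $H=1$, then $\partial\eta$ is controlled. If $\|r\|=1$, then $\eta_0^2\le W(\xi)$.

In every case $\|\zeta\|\le C(1+\|\zeta\|^{1/2})$, so $\|\zeta\|\le C$. Since $\mathcal K$ is self-adjoint, it is invertible and $\|\mathcal K^{-1}\|\le C$.

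**Perturbation.** Keep the spaces and their norms fixed. We have

$$\|(AR_1)^{1/2}(\theta v+y)\|\le|u|,\quad\|e\|\le|u|,\quad|r^\top AR_1y|+|e^\top AR_1v|\le|u|.$$

Hence $G,H,T$, and with them $\mathcal K,\mathcal B,D$, change by a term linear in $u$ of size $O(|u|)$ and a remainder $O(|u|^2)$. Expanding $\mathcal K^{-1}$ in (2.8) by a Neumann series proves the lemma. □

For the actual run we write

$$\mathcal A^k=\mathcal A_k(v_k,r_k),\qquad Z^k=Z_k(v_k,r_k),\qquad\bar Z^k=Z_k(\bar v_k,r_k).$$

Let $\Gamma=\{2^i\mu:0\le i\le\lceil\log_2\kappa\rceil\}$, and put

$$\omega_k=\max_{\lambda\in\Gamma}\|Z^k-Z^0\|.$$

**Lemma 2.4.** *If $\omega_k\le1/10$, then the following hold.*

(i) *The spectrum of $\mathcal A^k$ lies in $[\mu/2,2L]$. Each of its points $t$ satisfies $|\log(t/\lambda_i)|\le6\omega_k$ for some $i$.*

(ii) *At the pair $(v_k,r_k)$ we have $\Sigma^2\le6/(\mu F_k)$.*

(iii) *Error-free CG for $\mathcal A^k$, suitably started, has residuals $\mathbf r_1,\dots,\mathbf r_k$ with*

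$$\|\mathbf r_i\|=\|g_i\|,\qquad\langle\mathbf r_i,(\mathcal A^k)^{-1}\mathbf r_i\rangle=(2+O(\delta))\Delta_i.$$

*Proof.* (i) For each $\lambda\in\Gamma$, the number $\lambda/(t+\lambda)$ is within $\omega_k$ of some $\lambda/(\lambda_i+\lambda)$. The smallest and largest $\lambda\in\Gamma$ give $\mu/2\le t\le2L$. Now choose $\lambda\in\Gamma$ with $1/2\le t/\lambda\le2$. Both numbers then lie in $[0.23,0.77]$, where $y\mapsto\log(1/y-1)$ has Lipschitz constant less than 6.

(ii) Let $\phi^*$ have coordinates $\xi=\mathbf 1$, $\psi_1=A^{-1}r_k/F_k-v_k$, and $\psi_m=0$ for $m\ge2$. Then $\eta_m=0$ for $m\ge1$, and $\langle\phi^*,\mathcal A^k\phi^*\rangle=1/F_k$. By (i),

$$\sum_{i\le k}\rho_i^{-1}+\|\psi_1\|^2\le\frac2{\mu F_k}.$$

Also $\|A^{-1}r_k/F_k\|^2\le1/(\mu F_k)$. The claim follows because $(1+\sqrt2)^2<6$.

(iii) Define $\mathbf r_i\in\mathcal H$ by $\langle\mathbf r_i,\phi\rangle=\xi_i$. These vectors are orthogonal, and $\|\mathbf r_i\|^2=\rho_i$. Put $\mathbf v_i=\sum_{l\le i}\mathbf r_l/\rho_l$. For $i<k$, (2.6) gives

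$$\mathcal A^k\mathbf v_i=(\mathbf r_i-\mathbf r_{i+1})/\tilde a_i,\qquad\langle\mathbf v_i,\mathcal A^k\mathbf v_i\rangle=1/\tilde a_i.$$

These are the CG recurrences with directions $\rho_i\mathbf v_i$. Step $i$ lowers $\langle\mathbf r,(\mathcal A^k)^{-1}\mathbf r\rangle$ by $\tilde a_i$.

Since $r_k^\top(\psi_1-\partial\eta_1v_k)=\xi_k$, we have $\xi_k^2\le F_k\langle\phi,\mathcal A^k\phi\rangle$, with equality at $\phi^*$. Hence $\langle\mathbf r_k,(\mathcal A^k)^{-1}\mathbf r_k\rangle=F_k$, and

$$\langle\mathbf r_i,(\mathcal A^k)^{-1}\mathbf r_i\rangle=F_k+\sum_{i\le l<k}\tilde a_l.$$

Now apply (2.4). □

**Lemma 2.5.** *For each $\lambda\in\Gamma$ there are $\mathcal F_{k+1}$-measurable self-adjoint operators $X_k$ with $\mathbb E(X_k\mid\mathcal F_k)=0$ and $\|X_k\|\le C\gamma_k$, such that whenever $\omega_{k-1}\le1/20$,*

$$\|Z^k-Z^{k-1}-X_k\|\le C(\epsilon_{k-1}+b_k+\gamma_k^2).$$

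*Here $\epsilon_0=0$, and the numbers*

$$\epsilon_k=\sigma_k+M\mu^{-3/2}(\Delta_k-\Delta_{k+1})/\sqrt{\Delta_k}$$

*satisfy $\sum_k\epsilon_k\le2\delta$.*

*Proof.* The last claim follows from $(\Delta_k-\Delta_{k+1})/\sqrt{\Delta_k}\le2(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}})$.

By Lemma 2.2, $\bar Z^1=Z^0$. We first show that

$$\omega_k\le1/20\quad\Longrightarrow\quad\|\bar Z^{k+1}-Z^k\|\le C\epsilon_k. \tag{2.10}$$

Lemmas 2.1 and 2.4(ii) give $a_k\|E_k\|\Sigma^2\le C\epsilon_k$. Put

$$\vartheta=\frac{a_k}{t_k}=\frac{1+a_kv_k^\top E_kv_k}{1-s_k}=1+O(\epsilon_k).$$

The pair $(v,r)=(\vartheta v_k,\ r_k-t_kE_kv_k)$ is a perturbation of $(v_k,r_k)$ with $|u|\le C\epsilon_k$. By Lemma 2.3, $\|Z_k(v,r)-Z^k\|\le C\epsilon_k$.

This pair satisfies $1/\|v\|_A^2=\tilde a_k$ and $r-\tilde a_kAv=r_{k+1}$. By Lemma 2.2,

$$Z_k(v,r)=Z_{k+1}(\hat v,r_{k+1}),\qquad\hat v=\vartheta v_k+r_{k+1}/\rho_{k+1}.$$

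In particular $|D-1|\le1/2$ at $(\hat v,r_{k+1})$. Finally,

$$\bar v_{k+1}=\frac{\tau_{k+1}}{\vartheta h_{k+1}}\,\hat v+\frac{1-\tau_{k+1}/\vartheta}{h_{k+1}}\,\frac{r_{k+1}}{\rho_{k+1}}$$

is a perturbation of $\hat v$ with $|u|\le C\epsilon_k$. A second use of Lemma 2.3 gives (2.10).

Now put $u(z)=(-r_k^\top z,z,0)$. By (2.3), the pair $(v_k,r_k)$ is the perturbation of $(\bar v_k,r_k)$ by $u(z_k)/(1+r_k^\top z_k)$. We have $|u(z_k)|\le C\gamma_k$ and $|r_k^\top z_k|\le C\gamma_k$.

If the algorithm has not stopped and $|D-1|\le1/2$ at $(\bar v_k,r_k)$, define

$$X_k=\dot Z\big[u(z_k-\mathbb E(z_k\mid\mathcal F_k))\big],$$

with $\dot Z$ taken at that pair. Otherwise put $X_k=0$. The condition and the linear map $\dot Z$ are $\mathcal F_k$-measurable, so $X_k$ has conditional mean zero. If $\omega_{k-1}\le1/20$, the condition holds by (2.10), or by Lemma 2.2 when $k=1$. Then Lemma 2.3 and (B) give

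$$\|Z^k-\bar Z^k-X_k\|\le C(b_k+\gamma_k^2).$$

Together with (2.10), this proves the lemma. □

Concentration inequalities for matrices require a finite dimension. The next lemma supplies it.

**Lemma 2.6.** *Let $B\geq1$ be an integer, let $i,k<B$ and $\lambda\in\Gamma$, and suppose that $\omega_i,\omega_k\le1/10$. Let $P_B$ be the orthogonal projection of $\mathcal H\oplus R$ that deletes $\phi_m$ for $m>21\kappa B$. Then*

$$\|Z^k-Z^i\|\le12\,\|P_B(Z^k-Z^i)P_B\|.$$

*Proof.* The scalar summand is kept by $P_B$, so we consider only $\mathcal H$. Let $\mathcal T(B)$ be the linear space of operators whose $n\times n$ blocks satisfy

$$X_{ml}=0\ \text{ if }|m-l|>B,\qquad X_{m+1,l+1}=X_{ml}\ \text{ if }m+l>2B.$$

Block multiplication gives $\mathcal T(B)\mathcal T(B')\subset\mathcal T(B+B')$.

Let $X\in\mathcal T(B)$, and group the indices into consecutive sets of size $B$. Then $X$ becomes block tridiagonal, and each of its nonzero blocks already occurs among the first three groups. So $\|X\|$ is at most three times the norm of its compression to the indices $m\le3B$.

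In (2.6), the first sum and the term $m=1$ involve only $\phi_1,\dots,\phi_{k+1}$. The term $m=2$ involves only $\phi_1,\dots,\phi_{k+2}$, and the later terms are its translates. Hence $\mathcal A^k,\mathcal A^i\in\mathcal T(B)$.

Put $N=\lceil2\kappa\rceil$ and $Q_k=(2L-\mathcal A^k)/(2L+\lambda)$, and define $Q_i$ likewise. By Lemma 2.4(i), $0\preceq Q_k^N\preceq1/2$. The operator $(1-Q_k^N)(\mathcal A^k+\lambda)^{-1}$ is a polynomial in $\mathcal A^k$ of degree $N-1$. The difference of the two scaled resolvents is

$$Y=\lambda(\mathcal A^k+\lambda)^{-1}(\mathcal A^i-\mathcal A^k)(\mathcal A^i+\lambda)^{-1}.$$

Therefore $X=(1-Q_k^N)Y(1-Q_i^N)$ lies in $\mathcal T(2NB)$, and $\|Y\|\le4\|X\|$.

The two outer factors have norm at most 1 and bandwidth at most $NB$. So the compression of $X$ to $m\le6NB$ has norm at most that of the compression of $Y$ to $m\le7NB$. Since $7N\le21\kappa$, the lemma follows. □

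**Lemma 2.7** (matrix Azuma inequality, [15, Theorem 7.1])**.** *Let $X_1,\dots,X_l$ be a martingale difference sequence of symmetric $d\times d$ matrices with $\|X_i\|\le c_i$, where the $c_i$ are deterministic. Then, for $t>0$,*

$$\mathbb P\Big(\Big\|\sum X_i\Big\|>t\Big)\le2d\exp\Big(-t^2\Big/\Big(8\sum c_i^2\Big)\Big).$$

**Theorem 2.1.** *There are absolute constants $c_0,C_0>0$, with $c_0C_0\le1/4$, that have the following property. Suppose that (A), (B), (H1) and (H2) hold, and that the number $\delta$ in (2.2) is at most $c_0$. Put*

$$\Lambda=\bigcup_{i=1}^n\big[e^{-C_0\delta}\lambda_i,\ e^{C_0\delta}\lambda_i\big].$$

*With probability at least $1-\varepsilon$, the following holds simultaneously for all finite $k\le K$ with $g_k\neq0$ in Algorithm 2.1.*

*There are a quadratic in at most $2k$ variables, with all Hessian eigenvalues in $\Lambda$, and a starting point, for which error-free CG has gradients $\tilde g_i$ and optimality gaps $\tilde\Delta_i$ satisfying*

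$$\|\tilde g_i\|=\|g_i\|,\qquad e^{-C_0\delta}\le\Delta_i/\tilde\Delta_i\le e^{C_0\delta}\qquad(1\le i\le k). \tag{2.11}$$

*In particular, for every polynomial $P$ of degree less than $k$ with $P(0)=1$,*

$$\Delta_k\le e^{2C_0\delta}\max_{t\in\Lambda}P(t)^2\ \Delta_1. \tag{2.12}$$

*Proof.* Write $P_{(j)}=P_{2^{j+1}}$. Its rank is at most $44n\kappa2^j$. Consider the inequalities

$$\Big\|P_{(j)}\sum_{i=2^j}^{k}X_i\,P_{(j)}\Big\|\le C\delta_j\qquad(\lambda\in\Gamma,\ 2^j\le k<2^{j+1},\ k\le K). \tag{2.13}$$

For fixed $j$ there are at most $2\kappa2^j$ of them. If $C$ is large enough, Lemma 2.7 shows that the probability that one of them fails is at most

$$176\,n\kappa^24^j\Big(\frac{\varepsilon}{2^{j+2}n\kappa}\Big)^7\le2^{-j-1}\varepsilon.$$

So (2.13) holds for all $j$ with probability at least $1-\varepsilon$. We work on this event.

We prove by induction that $\omega_k\le C\delta\le1/20$. This is true for $k=0$. Assume it for all indices below $k$. Lemma 2.5 first gives the crude bound $\omega_k\le1/20+O(\delta)\le1/10$. Hence Lemma 2.6 applies to any two indices up to $k$.

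For $2^j\le k$ put $k_j=\min\{k,2^{j+1}-1\}$. By Lemma 2.6, Lemma 2.5 and (2.13),

$$\|Z^{k_j}-Z^{2^j-1}\|\le C\Big(\delta_j+\sum_{i=2^j}^{k_j}(\epsilon_{i-1}+b_i+\gamma_i^2)\Big).$$

Summing over $j$ gives $\omega_k\le C\delta$, with a constant that does not depend on the induction. For small $c_0$ this is at most $1/20$.

By Lemma 2.4, the spectrum of $\mathcal A^k$ lies in $\Lambda$ for a suitable $C_0$, and CG for $\mathcal A^k$ satisfies (2.11). It remains to pass to finite dimension.

Let $\mathfrak m$ be the spectral measure of $\mathbf r_1$ for $\mathcal A^k$. The $i$-th CG polynomial $P$ minimizes $\int P^2t^{-1}d\mathfrak m$ over polynomials of degree less than $i$ with $P(0)=1$. The minimum is $2\tilde\Delta_i$, and $\|\tilde g_i\|^2=\int P^2d\mathfrak m$. For $i\le k$ these quantities depend only on the $2k$ moments of $\mathfrak m$ of orders $-1,\dots,2k-2$.

By Carathéodory's theorem, a positive measure with at most $2k$ atoms in $\Lambda$ has the same moments. Take its atoms as the eigenvalues, and the square roots of its weights as the components of the initial gradient. This proves (2.11). Inequality (2.12) follows from (1.3) for this quadratic. □

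**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, put $\tilde\kappa=e^{2C_0\delta}\kappa$. With probability at least $1-\varepsilon$, all iterates with $k<K$ satisfy*

$$\Delta_{k+1}\le8\Big(\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1}\Big)^{2k}\Delta_1\le8e^{-2k/\sqrt\kappa}\Delta_1.$$

*If $\nu+\sum_{k\le K}(b_k+\sigma_k)\le c_0/2$, then the hypothesis $\delta\le c_0$ holds in each of the following cases.*

(a) *$\gamma_k=\gamma$ and $64\gamma^2K\log(4Kn\kappa/\varepsilon)\le c_0^2$.*

(b) *$K=\infty$, $\gamma_k=\gamma k^{-p}$ with $p>1/2$, and $\gamma^2\log(4n\kappa/\varepsilon)\le c(p)$, where $c(p)>0$ depends only on $p$.*

*Proof.* Use the Chebyshev polynomial of $[e^{-C_0\delta}\mu,e^{C_0\delta}L]$ in (2.12), and note that $e^{2C_0\delta}<2$.

In case (a), summing a geometric series gives $\sum_j\delta_j\le4\gamma\sqrt{K\log(4Kn\kappa/\varepsilon)}$. In case (b), $\delta_j^2\le(j+1)2^{j(1-2p)}\gamma^2\log(4n\kappa/\varepsilon)$, so $\sum_j\delta_j$ is at most a constant depending on $p$ times $\gamma\sqrt{\log(4n\kappa/\varepsilon)}$. □

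**Remark 2.2.** For finite $K$, the Cauchy–Schwarz inequality gives

$$\sum_j\delta_j\le\Big(\log_2(2K)\,\log\frac{4Kn\kappa}{\varepsilon}\,\sum_{k\le K}\gamma_k^2\Big)^{1/2}.$$

This is the form of the radius quoted in the introduction.

**Remark 2.3.** Errors of the form (1.4) satisfy (A) with $\gamma_k(c_2+c_1/t)$ in place of $\gamma_k$, as long as $\|g_k\|\ge t$. If the other hypotheses hold with these values, the theorem applies until the gradient norm first falls below $t$.

## 3. Sharpness results

In this section $f$ is quadratic and the line searches are exact, so CD and DY coincide. The first example shows that the radius in Theorem 2.1 has the right order, both for zero-mean errors and for biased ones.

**Theorem 3.1.** *Let $f(x)=\frac12\|x\|^2$ on $R^3$, let $x_1\ne0$, and let $\gamma_k>0$. There are zero-mean errors with $\|w_k\|=\gamma_k\|g_k\|$ for which, surely,*

$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=\frac{V_k}{1+V_k},\qquad V_k=\sum_{i\le k}\gamma_i^2. \tag{3.1}$$

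*There are deterministic errors of the same sizes for which (3.1) holds with $V_k=(\sum_{i\le k}\gamma_i)^2$.*

*In both cases, suppose that $V_k\le1$ and that an error-free CG run with eigenvalues in $[e^{-\omega},e^\omega]$ has the same first $k+1$ gradient norms. Then $\omega\ge\sqrt{V_k/8}$. If $V_k\to\infty$, the method does not converge linearly.*

*Proof.* We take $w_k\perp g_k$. Then $v_k=(v_{k-1}+w_k/\rho_k)+r_k/\rho_k$ is an orthogonal sum. Define $V_k=\rho_k\|v_{k-1}+w_k/\rho_k\|^2$, so that $\rho_k\|v_k\|^2=1+V_k$. Exact line search gives $\rho_{k+1}=\rho_k-1/\|v_k\|^2$. Hence

$$\rho_{k+1}/\rho_k=V_k/(1+V_k),\qquad\rho_{k+1}\|v_k\|^2=V_k.$$

In the first case choose $w_k$ orthogonal to $v_{k-1}$ as well, with a fair random sign. Then $V_k=V_{k-1}+\gamma_k^2$, where $V_0=0$. In the second case choose $w_k$ along $v_{k-1}$ for $k\ge2$. Then $\sqrt{V_k}=\sqrt{V_{k-1}}+\gamma_k$.

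An error-free CG step lowers the objective at least as much as a steepest descent step. By the Kantorovich inequality, its ratio of squared gradient norms is at most $e^{2\omega}\tanh^2\omega$. For $\omega\le\log2$ this gives $V_k/2\le4\omega^2$, and for larger $\omega$ the claimed bound is trivial. If $V_k\to\infty$, the ratio in (3.1) tends to 1. □

In particular, Corollary 2.1(b) fails at $p=1/2$ for every $\gamma>0$. The second example shows that the method can stall permanently soon after the horizon of Corollary 2.1(a).

**Theorem 3.2.** *Let $\kappa\ge4$ and $\gamma,\varepsilon\in(0,1)$, and put*

$$m=\Big\lceil20\gamma^{-2}\log\frac{\kappa}{\gamma\varepsilon}\Big\rceil.$$

*There are a quadratic on $R^{m+3}$ with condition number $\kappa$, a starting point, and zero-mean errors with $\|w_k\|=\gamma\|g_k\|$, such that with probability at least $1-\varepsilon$,*

$$\inf_k\Delta_k\ge\tfrac14e^{-5m/\sqrt\kappa}\Delta_1.$$

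*Proof.* We start from the classical extremal example for CG (see [8]). Let $A'$ be diagonal, with entries at the $m+1$ extreme points in $[1,\kappa]$ of the Chebyshev polynomial of degree $m$ for that interval. Let $l_i$ be the Lagrange basis at these points, and put $J=\sum_i|l_i(0)|$. The signs of the $l_i(0)$ alternate, so $J$ is the modulus of the Chebyshev polynomial at 0. Thus

$$J\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^m\le e^{5m/(2\sqrt\kappa)}.$$

Choose $r'$ with $(r_i')^2/A'_{ii}=|l_i(0)|/J$. If $\deg P\le m$ and $P(0)=1$, then $\sum_il_i(0)P(A'_{ii})=1$. The Cauchy–Schwarz inequality gives

$$\|P(A')r'\|_{A'^{-1}}^2\ge J^{-2}\ge e^{-5m/\sqrt\kappa}. \tag{3.2}$$

Let $A=A'\oplus\kappa I_2$ and $r_1=(r',\sqrt\kappa,0)$. Then $\Delta_1=1$ and $\rho_1\le2\kappa$. Let $\varsigma_k$ be independent fair signs and $e$ the last coordinate vector. Take

$$w_1=\varsigma_1\gamma\|g_1\|e,\qquad w_k=\varsigma_k\gamma g_k\quad(k\ge2).$$

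The first block of $r_{m+1}$ has the form $P(A')r'$, with $P$ as in (3.2). Hence $\Delta_{m+1}\ge\frac12e^{-5m/\sqrt\kappa}$.

For $k\ge2$ we have

$$r_k=r_{k-1}-a_{k-1}Av_{k-1},\qquad v_k=\frac{v_{k-1}}{1-\varsigma_k\gamma}+\frac{r_k}{\rho_k}.$$

Let $\Omega_k$ be the $2\times2$ determinant formed by the last two coordinates of $r_k$ and $v_k$. The recurrences give

$$\Omega_k=\frac{\Omega_1}{\Pi_k},\qquad\Pi_k=\prod_{i=2}^k(1-\varsigma_i\gamma),\qquad\Omega_1^2\ge\frac{\gamma^2}2.$$

In particular the method never terminates, and

$$\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}=\frac{a_k}{F_k}\le\frac{\kappa}{\|v_k\|^2\rho_k}\le\frac\kappa{\Omega_k^2}\le\frac{2\kappa}{\gamma^2}\Pi_k^2.$$

Since $\mathbb E\sqrt{1-\varsigma_i\gamma}\le1-\gamma^2/8$, Markov's inequality shows that with probability at least $1-\varepsilon$,

$$\sum_{k>m}\Pi_k^{1/2}\le\frac{8e^{-m\gamma^2/8}}{\varepsilon\gamma^2}.$$

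Now use $\sum\Pi_k^2\le(\sum\Pi_k^{1/2})^4$. The relative decreases with $k>m$ sum to at most

$$2^{13}\kappa\gamma^{-10}\varepsilon^{-4}e^{-m\gamma^2/2}\le2^{13}\kappa^{-9}<\tfrac12.$$

Hence $\inf_k\Delta_k\ge\Delta_{m+1}/2$, which proves the theorem. □

**Remark 3.1.** Let $\kappa\ge4$ and $0<t\le1/8$. Consider quadratics, exact line searches and zero-mean errors of relative size $\gamma$, and put

$$\Theta=\gamma^2\sqrt\kappa\,\log(1/t),\qquad K=1+\big\lceil\tfrac12\sqrt\kappa\log(8/t)\big\rceil.$$

If $\Theta\le1/(C\log(4Kn\kappa/\varepsilon))$, then Corollary 2.1(a) gives accuracy $t\Delta_1$ by iteration $K$ with probability at least $1-\varepsilon$. If $\Theta\ge C\log(\kappa/(\gamma\varepsilon))$, then Theorem 3.2 gives an instance on which, with probability at least $1-\varepsilon$, this accuracy is never reached. The largest error level that is always tolerated is therefore $\kappa^{-1/4}(\log(1/t))^{-1/2}$, up to these logarithmic factors.

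## 4. Conclusion

Under the assumptions of Section 2, the CD and DY methods with errors behave like error-free CG on a slightly widened spectrum. Biases add up linearly, while zero-mean errors add up in squares. This determines, up to logarithms, the largest zero-mean direction errors that preserve the speed of the method.

For nonquadratic functions the theorem is local. It does not cover a constant damping factor, a fixed Wolfe tolerance over an unlimited number of steps, or the Fletcher–Reeves formula. We do not know whether the logarithmic factors can be removed, or whether zero-mean errors in the line search also add up in squares.
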